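# A Short Proof of the Replay Estimation Bound for Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online imitation learner has expert demonstrations and a simulator, but sees no rewards. Swamy et al. (2022) bound the imitation gap of *replay estimation* in terms of the parameter error of an offline classifier. This gives the rate $H^{3/2}/N_{\mathrm{exp}}$ when that error is of order $1/N_{\mathrm{exp}}$, where $H$ is the horizon and $N_{\mathrm{exp}}$ is the number of demonstrations. Their proof passes through a general analysis of soft membership oracles, a telescoping sum over hybrid policies, and Bernstein's inequality. We give a direct proof from one identity between trajectory laws and one exponential moment. It invokes no earlier result, has explicit constants, and needs no additive term in the bound. A short coupling argument then handles soft oracles, and gives a variant of the estimator that requires only small classification error.

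## 1 Introduction

Online imitation learning (IL) draws on two resources: *(a)* a limited supply of expert trajectories and *(b)* a simulator. Moment matching estimates the expert's value under each candidate reward and then finds a policy with nearly the same values. Replay estimation (RE) sharpens these estimates by simulating a behavior cloning (BC) policy wherever that policy can be trusted.

The idea originates in the tabular algorithm Mimic-MD of Rajaraman et al. (2020), whose $H^{3/2}/N_{\mathrm{exp}}$ rate is optimal (Rajaraman et al., 2021a). It has been extended to linear experts (Rajaraman et al., 2021b; Viano et al., 2024) and to unknown tabular dynamics (Xu et al., 2023). The main theorem of Swamy et al. (2022, Section 4) covers general parametric experts, and theirs is the only proof of it that we know. That proof first controls the bias caused by trusting an arbitrary, possibly wrong, policy. It then specializes to a case where the bias is zero. We ask: *how much of this analysis does the theorem need?*

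Our answer rests on the observation that ***the weighted trajectory law depends on the policy only through its product with the membership oracle.*** The simulated part of the estimate therefore cancels exactly, leaving the sample mean of a variable that is usually zero. We make three contributions:

1. We give a short, self-contained proof of the parametric theorem, for the same algorithm and under the same assumptions (Theorem 1). Appendix A is the entire proof.
2. We reprove the accompanying bound for soft oracles by coupling (Theorem 2). Its published statement omits a factor of $H$ in the additive term, and we show that this factor is necessary (Proposition 3).
3. We show that a modified estimator needs no Lipschitz, margin or parameter estimation assumption (Theorem 4).

We describe the mechanism informally before stating the results.

## 2 The Replay Estimator as a Control Variate

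**Rare uncertainty.** Suppose an episode reaches a state where the expert's action is in doubt with probability $p$. Split each moment into the part earned before this happens and the remainder. The mean of the first part can be simulated, so that part acts as a control variate. The remainder vanishes with probability at least $1-p$, so $n$ demonstrations estimate it to within about $\sqrt{p/n}$ per time step.

**Very rare uncertainty.** If $p$ is far below $1/n$, a single doubtful demonstration receives weight $1/n$, much more than it deserves. It is then better to trust BC everywhere. This costs about $p$ per time step, which is again at most $\sqrt{p/n}$. Consequently, we need concentration only in the range where it is sub-Gaussian.

## 3 Theoretical Analysis

All proofs appear in the appendices.

**Notation.** The MDP has horizon $H$, initial law $\rho$, transition kernels $P_t$ and rewards $r_t(s,a)\in[0,1]$. Policies are Markov and may depend on time. For $f=(f_1,\dots,f_H)$, let $J_f(\pi)=\sum_t\mathbb E_\pi[f_t]$, where $f_t$ inside an expectation means $f_t(s_t,a_t)$. The imitation gap of $\pi$ is $J(\pi^E)-J(\pi)$, where $J=J_r$ and $\pi^E$ is the expert. Spaces are standard Borel, maps are measurable, and the optimizers below are taken to exist.

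We keep the standing conditions of Swamy et al. (2022):

- The policy class $\Pi$ contains $\pi^E$.
- The moment class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ contains $r$. Each $\mathcal F_t$ is finite, closed under negation, and bounded by $1$ in absolute value.
- The $N_{\mathrm{exp}}$ independent demonstrations are split into $D_1$ and $D_2$, each of size $\Theta(N_{\mathrm{exp}})$.
- Simulation is unlimited, so expectations under known policies are exact.

Write $\mathbb E_{D_2}$ for the average over $D_2$. For $\delta\in(0,1)$, set
$$
n=|D_2|,\qquad F_{\max}=\max_t|\mathcal F_t|,\qquad \ell=\log(F_{\max}H/\delta).
$$

**Algorithm 1 (RE; Swamy et al., 2022).**

1. From $D_1$, obtain a policy $\pi^{\mathrm{BC}}$ and a membership oracle $\mathcal M:\mathcal S\times[H]\to[0,1]$.
2. With prefix weights $W_t=\prod_{j\le t}\mathcal M(s_j,j)$, set
$$
\widehat E(f)=\sum_{t=1}^H\Big(\mathbb E_{\pi^{\mathrm{BC}}}[f_tW_t]+\mathbb E_{D_2}[f_t(1-W_t)]\Big).\tag{1}
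$$
3. Return a minimizer $\pi^{\mathrm{RE}}$ over $\Pi$ of
$$
\Phi(\pi)=\max_{f\in\mathcal F}\big(J_f(\pi)-\widehat E(f)\big).\tag{2}
$$

We have dropped a common factor $1/H$, which does not affect the output.

## 4 Parametric Function Approximation: A Direct Reduction

At each time $t$, the learner knows a family of scores $\{h_\theta:\theta\in\Theta_t\}$, with $\Theta_t$ in the Euclidean unit ball. Define the preferred action and its margin by
$$
a^\theta_s=\arg\max_a h_\theta(s,a),\qquad
\Delta_\theta(s)=h_\theta(s,a^\theta_s)-\max_{a\ne a^\theta_s}h_\theta(s,a).
$$
The expert plays $a_s^{\theta_t^E}$ for an unknown $\theta^E_t\in\Theta_t$. The next three assumptions are those of Swamy et al. (2022).

**Assumption 1 (Lipschitz scores).** For all $t$ and $\theta,\theta'\in\Theta_t$, we have $\|h_\theta-h_{\theta'}\|_\infty\le L\|\theta-\theta'\|_2$.

**Assumption 2 (Classification oracle).** From $m$ i.i.d. states labeled by $\theta^*\in\Theta_t$, an oracle produces $\hat\theta\in\Theta_t$ satisfying $\|\hat\theta-\theta^*\|_2\le\mathcal E_{\Theta_t,m,\delta}$ with probability at least $1-\delta$.

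**Assumption 3 (Weak margin).** For all $t$, $\theta\in\Theta_t$ and $0\le\eta\le1/\mu$, we have $\Pr_{\pi^E}(\Delta_\theta(s_t)\ge\eta)\ge e^{-\mu\eta}$.

**Instantiating RE.** Run the classification oracle on the time-$t$ pairs of $D_1$, with failure probability $\delta/H$. Call its output $\hat\theta_t$ and its error radius $\varepsilon_t=\mathcal E_{\Theta_t,|D_1|,\delta/H}$. Swamy et al. also train on $D_1$, and write this radius with the subscript $N_{\mathrm{exp}}$.

Let $\pi^{\mathrm{BC}}_t(s)=a_s^{\hat\theta_t}$. Their margin oracle, with a strict inequality to exclude ties, is
$$
\mathcal M^\circ(s,t)=\mathbf 1\{\Delta_{\hat\theta_t}(s)>2L\varepsilon_t\}.\tag{3}
$$
Let $p$ be the probability that a rollout of $\pi^{\mathrm{BC}}$ has $\mathcal M^\circ(s_t,t)=0$ for some $t$. The learner can compute $p$ in the simulator. We take
$$
\mathcal M=\mathcal M^\circ\ \text{ if }p\ge\ell/n,\qquad \mathcal M\equiv1\ \text{ otherwise}.\tag{4}
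$$

**Theorem 1.** *Under Assumptions 1–3, this instantiation of RE satisfies, with probability at least $1-2\delta$,*
$$
J(\pi^E)-J(\pi^{\mathrm{RE}})
\le 4H\sqrt{\frac{p\,\ell}{n}}
\le 4\sqrt2\,H^{3/2}\sqrt{\frac{\mu L\log(F_{\max}H/\delta)}{n}\cdot\frac{\sum_{t=1}^H\varepsilon_t}{H}}.\tag{5}
$$

The main theorem of Swamy et al. asserts that a suitable instantiation of RE achieves the right side of (5) plus $\ell/N_{\mathrm{exp}}$, up to a constant, with probability $1-4\delta$. Since $n=\Theta(N_{\mathrm{exp}})$, Theorem 1 implies it. As in their result, Assumption 3 is needed only at $\theta=\hat\theta_t$.

**Comparison with earlier proofs.** The original argument splits the estimation error into three terms. It bounds the bias by interpolating between the expert and BC one time step at a time, using weighted visitation measures and weighted look-ahead values. It bounds the other two terms by Bernstein's inequality, and then specializes the resulting soft-oracle theorem. Our proof needs no intermediate theorem, hybrid policies or auxiliary value functions. One product formula replaces the bias analysis, and the single remaining error term is bounded from scratch.

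Several ingredients are inherited. Exactness of replay on known prefixes is the principle behind Mimic-MD (Rajaraman et al., 2020; see also Xu et al., 2023). The reduction to value estimation is the usual minimum-distance argument (Rajaraman et al., 2021a). The use of margins to certify actions is due to Swamy et al., and our exponential moment is the standard Chernoff computation. We contribute the direct route through these ideas and the choice (4), which removes the additive term.

**Remark (Infinite classes).** The proof bounds $J_f(\pi^E)-J_f(\pi^{\mathrm{RE}})$ for all $f\in\mathcal F$ at once. For infinite $\mathcal F_t$, one can therefore run RE on symmetric, $1$-bounded $\xi$-nets in the supremum norm, at an extra cost of $2H\xi$. Taking $\xi=1/(HN_{\mathrm{exp}})$ gives the covering-number form of the theorem.

## 5 Beyond the Margin Oracle

Nothing in this section is needed for Theorem 1, and Theorems 2 and 4 do not use Assumptions 1–3.

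**Soft oracles.** Let $\mathcal M$ and $\pi^{\mathrm{BC}}$ be arbitrary functions of $D_1$, and allow both policies to be stochastic. Following Swamy et al. (2022, Section 3.1), define
$$
\mathcal L_1=H\sum_t\mathbb E_{\pi^E}\Big[\mathcal M(s_t,t)\,\mathsf{TV}\big(\pi^E_t(\cdot|s_t),\pi^{\mathrm{BC}}_t(\cdot|s_t)\big)\Big],
\qquad \mathcal L_2=H\sqrt{u\ell/n},
$$
where $u=\sum_t\mathbb E_{\pi^E}[1-\mathcal M(s_t,t)]$.

**Theorem 2.** *With probability at least $1-\delta$,*
$$
J(\pi^E)-J(\pi^{\mathrm{RE}})\le4\mathcal L_1+4\max\{\mathcal L_2,\ H\ell/n\}.
$$

The published statement has the additive term $\ell/N_{\mathrm{exp}}$, whereas the concentration lemma in its proof gives $H\ell/N_{\mathrm{exp}}$. The difference matters only when $u<\ell/n$, and there the factor $H$ is necessary.

**Proposition 3.** *For every $n\ge1$ and $H\ge20$, with $\delta=1/H$, there is an instance satisfying Assumptions 1–3 with the following property. If RE always uses $\mathcal M^\circ$, its gap is at least $(H-1)/(4n)$ with probability at least $5\delta$. Yet $\mathcal L_1=0$, and $\mathcal L_2$, $\ell/n$ and the right side of (5) are all $O(\sqrt{H\log H}/n)$.*

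Thus the margin oracle alone does not attain the parametric bound as published. The choice (4) does.

**Using only classification error.** Swamy et al. ask whether their analysis can be extended to classifiers that merely generalize well. This is possible with a different control variate.

Let $\pi^{\mathrm{BC}}$ be any deterministic policy obtained from $D_1$. For each demonstration in $D_2$, form a *spliced* trajectory $(s'_t,a'_t)_{t\le H}$ as follows. Copy the demonstration up to the first state where its action differs from that of BC, and run BC in the simulator from that state. If there is no such state, copy everything. Replace (1) by
$$
\widehat E(f)=J_f(\pi^{\mathrm{BC}})+\sum_t\mathbb E_{D_2}\big[f_t(s_t,a_t)-f_t(s'_t,a'_t)\big].\tag{6}
$$

**Theorem 4.** *Let $\kappa=\Pr_{\pi^E}(\exists t:\ a_t\ne\pi^{\mathrm{BC}}_t(s_t))$. With probability at least $1-\delta$, every minimizer $\hat\pi$ of (2) with the estimator (6) satisfies*
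$$
J(\pi^E)-J(\hat\pi)\le8H\max\big\{\sqrt{\kappa\ell/n},\ \ell/n\big\}.
$$

If each of the $H$ classifiers errs with probability at most $d/n$, then $\kappa\le Hd/n$ and the gap is $O\big((H^{3/2}\sqrt{d\ell}+H\ell)/n\big)$.

Comparing policies at their first disagreement is a familiar device (Ross and Bagnell, 2010; Schulman et al., 2015), and Foster et al. (2024) analyze BC through trajectory-level error. Model-based control variates are standard in policy evaluation (Jiang and Li, 2016; Thomas and Brunskill, 2016); see also Hemo et al. (2026).

## 6 Discussion and open problems

The parametric guarantee for RE depends on one number: the probability $p$ of leaving the region where BC is certified. The three assumptions serve only to identify that region and to bound $p$.

**Resets.** Theorem 4 dispenses with certification, but it changes the estimator and restarts the simulator at demonstrated states. Such restarts are available when the transitions are known. We do not know whether the same guarantee can be obtained with polynomially many rollouts that all start from $\rho$.

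## References

- D. J. Foster, A. Block and D. Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- O. Hemo, I. Sefi, M. Mutti, A. Tamar and K. Y. Levy (2026). Simulation-aided reinforcement learning with control variates. arXiv:2611.12643.
- N. Jiang and L. Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
- N. Rajaraman, Y. Han, L. F. Yang, K. Ramchandran and J. Jiao (2021a). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
- N. Rajaraman, Y. Han, L. F. Yang, J. Liu, J. Jiao and K. Ramchandran (2021b). On the value of interaction and function approximation in imitation learning. *NeurIPS*.
- S. Ross and J. A. Bagnell (2010). Efficient reductions for imitation learning. *AISTATS*.
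- J. Schulman, S. Levine, P. Moritz, M. I. Jordan and P. Abbeel (2015). Trust region policy optimization. *ICML*.
- G. Swamy, N. Rajaraman, M. Peng, S. Choudhury, J. A. Bagnell, Z. S. Wu, J. Jiao and K. Ramchandran (2022). Minimax optimal online imitation learning via replay estimation. *NeurIPS*. Section numbers refer to arXiv:2205.15397.
- P. S. Thomas and E. Brunskill (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
- L. Viano, S. Skoulakis and V. Cevher (2024). Imitation learning in discounted linear MDPs without exploration assumptions. *ICML*.
- T. Xu, Z. Li, Y. Yu and Z.-Q. Luo (2023). Provably efficient adversarial imitation learning with unknown transitions. *UAI*.

## Appendix A. Imitation gap of RE: Proof of Theorem 1

**Lemma 5.** *Consider at most $F_{\max}H$ random variables $X$, each with $|X|\le1$ and $\mathbb EX^2\le v$, where $v\ge\ell/n$. Let $\mathbb E_n$ denote the average over $n$ independent draws. With probability at least $1-\delta$, all of them satisfy $\mathbb EX-\mathbb E_nX\le2\sqrt{v\ell/n}$.*

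*Proof.* Put $\lambda=\sqrt{\ell/(nv)}\le1$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{-\lambda X}\le e^{-\lambda\mathbb EX+\lambda^2v}$. By independence,
$$
\mathbb E\,e^{n\lambda(\mathbb EX-\mathbb E_nX)}\le e^{n\lambda^2v}=e^\ell .
$$
By Markov's inequality, $\mathbb EX-\mathbb E_nX$ exceeds $2\ell/(n\lambda)=2\sqrt{v\ell/n}$ with probability at most $e^{-\ell}=\delta/(F_{\max}H)$. Take a union bound. ∎

*Proof of Theorem 1.* Because $\pm r\in\mathcal F$, $\widehat E(-r)=-\widehat E(r)$ and $\pi^E\in\Pi$,
$$
J(\pi^E)-J(\pi^{\mathrm{RE}})
=\big[J_r(\pi^E)-\widehat E(r)\big]+\big[J_{-r}(\pi^{\mathrm{RE}})-\widehat E(-r)\big]
\le\Phi(\pi^E)+\Phi(\pi^{\mathrm{RE}})\le2\Phi(\pi^E).\tag{7}
$$
With probability at least $1-\delta$, we have $\|\hat\theta_t-\theta^E_t\|_2\le\varepsilon_t$ for every $t$. Fix such $\hat\theta_1,\dots,\hat\theta_H$, which are independent of $D_2$. In both cases of (4), let $W_t$ denote the prefix weight of $\mathcal M^\circ$.

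**Replay is exact.** Replacing $\hat\theta_t$ by $\theta_t^E$ moves each score by at most $L\varepsilon_t$, so it cannot overturn a margin above $2L\varepsilon_t$. Hence $\mathcal M^\circ(s,t)\pi_t(\cdot|s)$ is the same for the expert and for BC. Under a policy $\pi$, the law of $(s_1,a_1,\dots,s_t,a_t)$ weighted by $W_t$ is
$$
\rho(ds_1)\prod_{j\le t}\big[\mathcal M^\circ(s_j,j)\,\pi_j(da_j|s_j)\big]\prod_{j<t}P_j(ds_{j+1}|s_j,a_j).
$$
Therefore, for every bounded $g=g(s_t,a_t)$,
$$
\mathbb E_{\pi^E}[gW_t]=\mathbb E_{\pi^{\mathrm{BC}}}[gW_t].\tag{8}
$$
Taking $g=1$ shows that $\mathbb E[1-W_t]\le\mathbb E[1-W_H]=p$ under either policy.

**The remainder is small.** Let $X_t=f_t(1-W_t)$. Then $|X_t|\le1$ and $\mathbb EX_t^2\le\mathbb E|X_t|\le p$ under either policy. By (8), the terms $f_tW_t$ cancel from the estimation error, leaving
$$
J_f(\pi^E)-\widehat E(f)=
\begin{cases}
\sum_t\big(\mathbb E_{\pi^E}X_t-\mathbb E_{D_2}X_t\big)&\text{if }p\ge\ell/n,\\[2pt]
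\sum_t\big(\mathbb E_{\pi^E}X_t-\mathbb E_{\pi^{\mathrm{BC}}}X_t\big)&\text{if }p<\ell/n.
\end{cases}
$$
In the first case, apply Lemma 5 with $v=p$ to the variables indexed by $(t,f_t)$. With probability at least $1-\delta$, every summand is at most $2\sqrt{p\ell/n}$. In the second case, every summand is at most $2p\le2\sqrt{p\ell/n}$. Thus $\Phi(\pi^E)\le2H\sqrt{p\ell/n}$, and (7) gives the first inequality of (5).

**The margin bounds $p$.** Assumption 3 gives $\Pr_{\pi^E}(\Delta_{\hat\theta_t}(s_t)<\eta)\le\mu\eta$, which is also trivially true for $\eta>1/\mu$. Let $\eta$ decrease to $2L\varepsilon_t$ and take a union bound over $t$. This yields $p=\mathbb E_{\pi^E}[1-W_H]\le2\mu L\sum_t\varepsilon_t$, and with it the second inequality of (5). ∎

## Appendix B. Proofs for Section 5

### B.1 Soft oracles (Theorem 2)

Condition on $D_1$, and let $W_t$ be the prefix weight of $\mathcal M$. By (1),
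$$
J_f(\pi^E)-\widehat E(f)=\sum_t(\mathbb E_{\pi^E}-\mathbb E_{\pi^{\mathrm{BC}}})[f_tW_t]+\sum_t(\mathbb E_{\pi^E}-\mathbb E_{D_2})[f_t(1-W_t)].
$$
Since $(1-W_t)^2\le1-W_t\le\sum_j(1-\mathcal M(s_j,j))$, Lemma 5 applies with $v=\max\{u,\ell/n\}$. With probability at least $1-\delta$, the second sum is at most $2\max\{\mathcal L_2,H\ell/n\}$ for all $f$.

For the first sum, run both policies from a common initial state. Couple their actions maximally and share transitions until the first time $\sigma$ at which the actions differ, then continue independently. Set $\sigma=\infty$ if they never differ.

For $t<\sigma$, the two values of $f_tW_t$ agree. For $t\ge\sigma$, both contain the factor $\mathcal M(s_\sigma,\sigma)$. Each summand is therefore at most
$$
2\sum_{j=1}^H\mathbb E\big[\mathcal M(s_j,j)\mathbf 1\{\sigma=j\}\big]\le2\mathcal L_1/H.
$$
Here $s_j$ is the expert's state. The inequality holds because, given $s_j$ and $\sigma\ge j$, the actions differ with probability $\mathsf{TV}(\pi_j^E(\cdot|s_j),\pi_j^{\mathrm{BC}}(\cdot|s_j))$. Sum over $t$ and apply (7). ∎

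### B.2 The additive term (Proposition 3)

**Instance.** Let $p=10/(nH)\le1/(2n)$. The actions are $0$ and $1$, and $s_1$ is uniform on $(0,1]$. The next state is $\mathsf g$ if $s_1>p$ and $a_1=1$, and is $\mathsf b$ otherwise. Both $\mathsf g$ and $\mathsf b$ are absorbing.

Set $r_1=0$ and $\mathcal F_1=\{0\}$. For $t\ge2$, set $r_t=\mathbf 1_{\mathsf g}$ and $\mathcal F_t=\{\pm\mathbf 1_{\mathsf g},\pm\mathbf 1_{\mathsf b}\}$. Let $\Pi$ contain all policies.

**Assumptions.** For every $\theta$, give action $0$ the score $0$. Give action $1$ the score $s$ on $(0,1]$ and the score $1$ at $\mathsf g$ and $\mathsf b$. The expert and BC then always play $1$.

Take $\Theta_1=[-p/2,p/2]$ and $\Theta_t=\{0\}$ for $t\ge2$, with an oracle that returns $0$. Assumptions 1 and 2 hold with $L=1$, $\varepsilon_1=p/2$ and all other $\varepsilon_t=0$. Assumption 3 holds with $\mu=2$, since $1-\eta\ge e^{-2\eta}$ on $[0,1/2]$.

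Along any trajectory, $\mathcal M^\circ$ vanishes exactly when $t=1$ and $s_1\le p$. Thus $\mathcal L_1=0$, $u=\mu L\sum_t\varepsilon_t=p$ and $\ell=\log(4H^2)$, which gives the stated orders.

**Gap.** Let $k$ count the demonstrations in $D_2$ with $s_1\le p$. Then $\Pr(k\ge1)\ge1-e^{-10/H}\ge5\delta$.

At each $t\ge2$, the estimator (1) assigns mass $1-p$ to $\mathsf g$ and $k/n$ to $\mathsf b$. A policy can reach $\mathsf b$ with any probability $x\in[p,1]$, and its objective is
$$
\Phi=(H-1)\max\{|x-p|,\ |x-k/n|\}.
$$
For $k\ge1$, the unique optimal value is $x=(p+k/n)/2$. The gap is then $(H-1)(k/n-p)/2\ge(H-1)/(4n)$. ∎

### B.3 Splicing (Theorem 4)

Condition on $D_1$. A spliced trajectory starts from $\rho$ and always takes the BC action. Given both histories through time $t$, its next state has law $P_t(\cdot|s'_t,a'_t)$. Before the disagreement, this holds because $(s'_t,a'_t)=(s_t,a_t)$ and the transition is copied. From the disagreement onward, it holds by construction. The spliced trajectory is therefore distributed as a rollout of $\pi^{\mathrm{BC}}$.

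Set $X_t=\tfrac12\big(f_t(s_t,a_t)-f_t(s'_t,a'_t)\big)$. Then $|X_t|\le1$, and $\mathbb EX_t^2\le\kappa$ because $X_t=0$ unless there is a disagreement. By (6),
$$
J_f(\pi^E)-\widehat E(f)=2\sum_t(\mathbb EX_t-\mathbb E_{D_2}X_t).
$$
With fresh simulator randomness for each splice, the $n$ trajectory pairs are independent. Lemma 5 with $v=\max\{\kappa,\ell/n\}$ gives $\Phi(\pi^E)\le4H\sqrt{v\ell/n}$ with probability at least $1-\delta$. The estimator (6) is odd in $f$, so (7) applies to $\hat\pi$ and completes the proof. ∎
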